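\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Small Support Approximate Equilibria\\ via Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Babichenko \cite{bab}: an $n$-player graphical game of degree $d\geq 1$, with $m$ actions per player and payoffs in $[0,1]$, has a Nash $\varepsilon$-equilibrium in which each player mixes uniformly over a multiset of $8d\ln(nm)/\varepsilon^2$ actions (rounded to an integer). The proof has three features:

1. It uses no auxiliary game and no concentration inequality. Beyond Nash's existence theorem, it needs only the inequality of arithmetic and geometric means and a quadratic lower bound on the logarithm.

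2. It never refers to the graph, and shows that multisets of size $\lceil 4\ln(nm)/\varepsilon^2\rceil$ suffice whatever the degree.

3. It also recovers the count of approximate equilibria in small probability games from \cite{bab}.
\end{abstract}

\section{Introduction}

How many actions must a player use in an approximate equilibrium of a game with $n$ players, $m$ actions each, and payoffs in $[0,1]$? For fixed accuracy $\varepsilon$, Alth\"ofer \cite{althofer} showed that $O(\log m)$ actions are enough in two-player zero-sum games. Lipton, Markakis, and Mehta \cite{lipton} treated general games by sampling from an exact equilibrium, with a bound that is roughly quadratic in $n$. Briest, Goldberg, and R\"oglin \cite{briest} shortened that argument by means of the bounded differences inequality, and H\'emon, de Rougemont, and Santha \cite{hemon} made the dependence on $n$ roughly linear. Babichenko \cite{bab} proved the bound $8d\ln(nm)/\varepsilon^2$ for graphical games of degree $d$. He replaces each player by a population and applies concentration of measure to the resulting Lipschitz game, following Azrieli and Shmaya \cite{shmaya}.

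The dependence on the degree was removed by Babichenko and Peretz \cite{bp} and Babichenko, Barman, and Peretz \cite{bbp}. They develop a concentration inequality for products of empirical distributions, and deduce that any sample size above $8\ln(8nm/\varepsilon)/\varepsilon^2$ suffices. Recently Bichler and Ghosh \cite{bichler} obtained small supports in Colonel Blotto games from the Dvoretzky--Kiefer--Wolfowitz inequality, by conditioning on the sampled multisets and applying Jensen's inequality.

We also sample from an exact equilibrium, but we do not show that the sampled payoffs are close to the original ones. We follow instead the $k$th power of a \emph{geometric} mean, where $k$ is the sample size. A player can be averaged out of this quantity in one line, with no error term. This gives the following:

1. A proof of the main theorem of \cite{bab} (Corollary \ref{cor:graph}) whose only nonelementary input is Nash's theorem.

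2. The bound $\lceil 4\ln(nm)/\varepsilon^2\rceil$ for all games with payoffs in $[0,1]$ (Theorem \ref{theo:main}). It has neither the factor $d$ of \cite{bab} nor the term $\ln(1/\varepsilon)$ of \cite{bbp}.

3. The second theorem of \cite{bab}, which extends a result of Daskalakis and Papadimitriou \cite{daskalakis} on games having an equilibrium with small probabilities (Theorem \ref{theo:small}).

Both of our tools are known, and the contribution is the proof obtained by combining them. Proposition \ref{prop:gm} is a special case of Finner's generalization of H\"older's inequality \cite{finner}, and we prove it by the usual induction for such inequalities; see Ai et al.\ \cite{ai} for a recent relative. The factors $1+z$, used with the estimate $\ln(1+z)\geq z-z^2$, come from online learning; see Cesa-Bianchi, Mansour, and Stoltz \cite{cms}.

Section \ref{sec:pre} fixes notation and proves the tools. Section \ref{sec:gen} proves the main theorem, and Section \ref{sec:small} treats small probability games. Section \ref{sec:disc} compares the proof with the earlier ones.

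\section{Preliminaries}\label{sec:pre}

A \emph{game} has $n$ players. Player $i$ has the action set $A_i=\{1,\dots,m\}$ and the payoff function $u_i:A\to[0,1]$, where $A=\times_i A_i$. Throughout, $m\geq 2$ and $0<\varepsilon\leq 1$; if $m=1$ or $\varepsilon>1$, every profile is an $\varepsilon$-equilibrium. For a profile $x=(x_1,\dots,x_n)$ of mixed strategies and a function $f$ on $A$, we write $x(a)=\prod_i x_i(a_i)$ and $f(x)=\sum_a x(a)f(a)$. The subscript $-i$ omits player $i$.

The \emph{gain} of player $i$ from deviating to $b\in A_i$ is
\begin{equation*}
r_{i,b}(a)=u_i(b,a_{-i})-u_i(a)\in[-1,1].
\end{equation*}
A profile $x$ is a \emph{Nash $\varepsilon$-equilibrium} if $r_{i,b}(x)\leq\varepsilon$ for all $nm$ pairs $(i,b)$. Nash's theorem \cite{nash} states that every game has a \emph{Nash equilibrium}, that is, a profile $x$ with $r_{i,b}(x)\leq 0$ for all $(i,b)$.

A profile is \emph{$k$-uniform} if all the probabilities $x_i(b)$ are multiples of $1/k$, so that no player uses more than $k$ actions. A game is \emph{graphical of degree $d$} if each $u_i$ is determined by $a_i$ and the actions of a fixed set of at most $d$ opponents.

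\subsection{Two elementary inequalities}

The first inequality is
\begin{equation}\label{eq:log}
\ln(1+z)\geq z-z^2\qquad\text{for } z\geq-\tfrac12 .
\end{equation}
The difference of the two sides has derivative $z(1+2z)/(1+z)$, so it is smallest at $z=0$, where it vanishes.

The second is H\"older's inequality. For positive random variables $Z_j$ on a finite probability space, and constants $p_j\geq0$ with sum $1$,
\begin{equation}\label{eq:holder}
\E\prod_j Z_j^{p_j}\leq\prod_j(\E Z_j)^{p_j}.
\end{equation}
To see this, take expectations in the inequality of arithmetic and geometric means, $\prod_j(Z_j/\E Z_j)^{p_j}\leq\sum_j p_jZ_j/\E Z_j$.

\subsection{The geometric mean of a sample}

Fix a mixed profile $x$ and a positive integer $k$. Each player $i$ draws $k$ actions from $x_i$, all $nk$ draws being independent. Let $y_i(b)$ be the fraction of the draws of player $i$ that equal $b$. We call the random $k$-uniform profile $y=(y_1,\dots,y_n)$ a \emph{$k$-sample of $x$}.

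\begin{proposition}\label{prop:gm}
If $y$ is a $k$-sample of $x$, then for every $g:A\to(0,\infty)$,
\begin{equation*}
\E\prod_{a\in A}g(a)^{k\,y(a)}\leq g(x)^k .
\end{equation*}
\end{proposition}

\begin{proof}
We use induction on $n$. With no players, $g$ is a constant and the two sides are equal. For $n\geq1$, let $s_1,\dots,s_k$ be the draws of player $n$. Each action $b$ occurs $ky_n(b)$ times among them, so
\begin{equation*}
\prod_{a}g(a)^{k\,y(a)}=\prod_{a_{-n}}\Big[g(s_1,a_{-n})\cdots g(s_k,a_{-n})\Big]^{y_{-n}(a_{-n})}.
\end{equation*}
Hold $y_{-n}$ fixed and take the expectation over $s_1,\dots,s_k$. By independence the bracket has mean $g(x_n,a_{-n})^k$. The exponents $y_{-n}(a_{-n})$ sum to $1$, so by \eqref{eq:holder} the expectation is at most
\begin{equation*}
\prod_{a_{-n}}g(x_n,a_{-n})^{k\,y_{-n}(a_{-n})}.
\end{equation*}
Now apply the induction hypothesis to the function $a_{-n}\mapsto g(x_n,a_{-n})$.
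\end{proof}

\section{General and Graphical Games}\label{sec:gen}

\begin{theorem}\label{theo:main}
For every integer $k\geq\frac{4}{\varepsilon^2}\ln(nm)$, every game with $n$ players, $m$ actions per player, and payoffs in $[0,1]$ has a $k$-uniform Nash $\varepsilon$-equilibrium.
\end{theorem}

The main theorem of \cite{bab} is a special case.

\begin{corollary}[{\cite[Theorem 1]{bab}}]\label{cor:graph}
If such a game is graphical of degree $d\geq1$, then it has a $k$-uniform Nash $\varepsilon$-equilibrium for $k=\frac{8}{\varepsilon^2}d(\ln n+\ln m)$, rounded to an integer in either direction.\footnote{For $d=0$ the formula gives the meaningless value $k=0$; such a game has a pure equilibrium. Reading the logarithms in base $2$ only increases $k$, so that version follows too.}
\end{corollary}

Indeed, this number exceeds $1$ and is at least twice the threshold in Theorem \ref{theo:main}, and rounding it down loses less than half of it.

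\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $x$ be a Nash equilibrium and let $y$ be a $k$-sample of $x$. The functions $g_{i,b}=1+\frac{\varepsilon}{2}r_{i,b}$ are positive and satisfy $g_{i,b}(x)\leq1$. By Proposition \ref{prop:gm}, the sum
\begin{equation*}
\Phi(y)=\sum_{i,b}\ \prod_{a\in A}g_{i,b}(a)^{k\,y(a)}
\end{equation*}
has expectation at most $nm$. Fix an outcome $y$ with $\Phi(y)\leq nm$. For every pair $(i,b)$,
\begin{equation}\label{eq:main}
\frac{\varepsilon}{2}\,r_{i,b}(y)-\frac{\varepsilon^2}{4}
\ \leq\ \sum_{a}y(a)\ln g_{i,b}(a)
\ \leq\ \frac{\ln\Phi(y)}{k}
\ \leq\ \frac{\varepsilon^2}{4}.
\end{equation}
The first step is \eqref{eq:log} together with $|r_{i,b}|\leq1$, the second bounds one term of $\Phi(y)$ by the whole sum, and the third is the assumption on $k$. Hence $r_{i,b}(y)\leq\varepsilon$.
\end{proof}

\begin{remark}
The proof in \cite{bab} gives slightly more than its statement: every action in use is an $\varepsilon$-best reply. To obtain this here, replace the gains by the functions $u_i(b,a_{-i})-u_i(b',a_{-i})$, where $b\in A_i$ and $x_i(b')>0$. There are at most $nm^2$ of them, they take values in $[-1,1]$, and they are nonpositive at $x$. The same proof makes all of them at most $\varepsilon$ at $y$ once $k\geq\frac{4}{\varepsilon^2}\ln(nm^2)$, and in particular once $k\geq\frac{8}{\varepsilon^2}\ln(nm)$. Since $y_i$ uses only actions in the support of $x_i$, the claim follows.
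\end{remark}

\section{Small Probability Games}\label{sec:small}

As in \cite{daskalakis,bab}, a \emph{$c$-small probability game} is one that has a Nash equilibrium $x$ with $x_i(b)\leq c/m$ for all $i$ and $b$. Necessarily $c\geq1$. A \emph{list} assigns to each player an ordered sequence of $k$ actions. There are $m^{kn}$ lists, and each defines a $k$-uniform profile through its frequencies.

\begin{theorem}\label{theo:small}
Let $k\geq\frac{4}{\varepsilon^2}\ln(2nm)$ be an integer. In a $c$-small probability game with $n$ players, $m$ actions per player, and payoffs in $[0,1]$, at least $m^{kn}/(2c^{kn})$ lists define a Nash $\varepsilon$-equilibrium.
\end{theorem}

Theorem 2 of \cite{bab} is the case $n\geq2$, $k=\frac{8}{\varepsilon^2}(n-1)\ln(nm)$, in which $c^{kn}=(nm)^{\frac{8}{\varepsilon^2}(n-1)n\ln c}$. The smallest admissible $k$ gives the following bound; see \cite{bp} for a related result in terms of entropy.

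\begin{corollary}
In such a game, let $k=\lceil\frac{4}{\varepsilon^2}\ln(2nm)\rceil$ and test independent uniformly random lists until one defines a Nash $\varepsilon$-equilibrium. The expected number of tests is at most $2c^{kn}\leq 2c^n(2nm)^{\frac{4}{\varepsilon^2}n\ln c}$, which is polynomial in $m$ for fixed $n$, $c$, and $\varepsilon$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{theo:small}]
Let $y$ be a $k$-sample of an equilibrium with probabilities at most $c/m$, and define $\Phi$ as above. Since $\E\Phi(y)\leq nm$, Markov's inequality gives $\Phi(y)\leq2nm$ with probability at least $1/2$. On this event \eqref{eq:main} holds, so $y$ is a Nash $\varepsilon$-equilibrium. We finish with the counting step of \cite{bab}. Each list is drawn with probability at most $(c/m)^{kn}$, so the event contains at least $m^{kn}/(2c^{kn})$ lists.
\end{proof}

\section{Discussion}\label{sec:disc}

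The proofs in \cite{briest,bab,bbp} share a plan. One establishes a two-sided tail bound for each payoff $u_i(b,y_{-i})$, takes a union bound, and transfers the best reply property from $x$ to $y$. The work lies in the tail bound, because $u_i(b,y_{-i})$ is not a sum of independent terms when player $i$ has several opponents.

In \cite{bab} the tail bound is quoted from the theory of Lipschitz functions. That proof can be shortened by dropping the population game and applying the bounded differences inequality directly to the draws. It then still rests on a Lipschitz estimate and on the proof of that inequality, which goes through a Doob martingale, Hoeffding's lemma, and an exponential Markov bound. It also keeps the factor $d$, since every neighbor adds an error.

In \cite{bp,bbp} the draws are regrouped into families of independent action profiles. Hoeffding's inequality is applied to each family, and Markov's inequality controls the share of bad families, at the cost of the term $\ln(1/\varepsilon)$. This cost can be avoided by combining the regrouping with Jensen's inequality, as Hoeffding \cite[Section 5]{hoeffding} does for $U$-statistics and as Bichler and Ghosh \cite[Lemma 3.1]{bichler} do, through conditioning, for Blotto games. The order of magnitude in Theorem \ref{theo:main} is therefore within reach of known methods.

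The present proof needs no Lipschitz estimate, no regrouping or conditioning on multisets, and no tail bound. Independence turns the mean of a product into a $k$th power, H\"older's inequality passes from one player to the next without loss, and the equilibrium condition is used in the form in which it is defined, $r_{i,b}(x)\leq0$. The only error term comes from \eqref{eq:log}. It is incurred once, after all the players have been averaged out, and this is why the degree does not appear.

The number of players enters only through the number of terms of $\Phi$. Some dependence of order $\log n$ is unavoidable if a sample from an arbitrary equilibrium is to succeed with high probability \cite{bbp}. Our argument does not decide the corresponding existence question, which is considered in \cite{bp,arieli}.

\textbf{Question:} For fixed $m$ and $\varepsilon$, is there a single $k$ such that games with any number of players have a $k$-uniform Nash $\varepsilon$-equilibrium?

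\end{document}
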